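\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic Truth Learning in a Social Network of Constant Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian agents on a graph guess a binary state one at a time, each from a bounded private signal and the guesses of its earlier neighbors. The standard ways to make almost all of them correct use vertices of growing degree or aggregation trees of growing height. We show that neither is needed. The grid with $441$ rows and $N$ columns has one decision ordering under which, for every signal accuracy, the expected number of mistakes is polylogarithmic in $N$. Logarithmically many mistakes are unavoidable on any graph. In our ordering every agent observes a subset of a constant number of immediate predecessors. Selfish agents can therefore learn with finite memory, although they are known to fail when they observe all of these predecessors. Finite memory also suffices for every prior and bounded signal distribution under which an isolated agent can strictly prefer either action. The proof stores an unbounded amount of evidence in a rare disagreement between two agents, and hides it from the agents who add to it. Finally, degree four is the threshold for this phenomenon: a family of connected graphs of maximum degree three supports truth learning if and only if its pathwidth tends to infinity.
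\end{abstract}

\section{Introduction}

A large population can hold enough information to identify an unknown state and still act wrongly. In sequential social learning, each agent receives a noisy signal, looks at some earlier decisions, and takes the action that is most likely to be correct. When signals have bounded strength, an agent who sees enough evidence ignores its own signal. Its action then adds nothing to what is known, and an early mistake can persist forever~\cite{Banerjee,BHW,SS}.

Lu, Chong, Lu and Gao~\cite{LCLG} asked which graphs can escape this outcome when we are free to choose the order of the decisions. Their goal is \emph{network-wide asymptotic truth learning}: the expected fraction of wrong agents should tend to zero. Their positive results rest on two devices. One is an agent who observes a growing number of independent neighbors. The other is a binary aggregation tree of growing height, which they find in butterfly networks and square grids. They leave the characterization of sparse graphs open.

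These examples suggest an answer. A graph of bounded degree and bounded pathwidth contains neither device, so one expects it to fail under every ordering. The literature on learning with finite memory points the same way. If every agent observes its $M$ immediate predecessors, then for $M\geq2$ a designer can prescribe rules that learn the state. Bayesian agents fail for every $M$, even if they care about the discounted accuracy of their successors~\cite{DOT}.

We show that this answer is wrong. A strip of constant height learns the truth, with only polylogarithmically many mistakes. Every agent simply maximizes its own probability of being correct, and the only thing we choose is the ordering.

\subsection{Our Contribution}

The state is a uniform bit, and each private signal matches it with probability $q\in(1/2,1)$. An ordering has \emph{memory $M$} if the earlier neighbors of every agent are among its $M$ immediate predecessors.

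\smallskip\noindent\textbf{(i) Truth learning on a grid of constant height.}
Our main result, Theorem~\ref{thm:main}, gives an ordering of the $441\times N$ grid with $O_q(\log^C N)$ expected mistakes, where $C$ is an absolute constant. The ordering has constant memory and does not depend on $q$. The bound is optimal up to the value of $C$. We have made no attempt to minimize the number $441$.

\smallskip\noindent\textbf{(ii) Finite memory suffices for general bounded signals.}
The symmetry of the binary model is not essential. Theorem~\ref{thm:general} gives a learning network of bounded memory for every prior and bounded signal distribution under which an isolated agent strictly prefers each action with positive probability. Without this condition, it is optimal for all agents to take one fixed action on any network.

\smallskip\noindent\textbf{(iii) Characterization for maximum degree three.}
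The key agents in our construction observe three neighbors and are observed by a fourth. This cannot be reduced. If every agent observes at most two others, then the error of each agent is bounded below in terms of $q$ and the pathwidth. Connected graphs of maximum degree three learn exactly when their pathwidth tends to infinity (Theorem~\ref{thm:cubic}). For example, a honeycomb strip of any fixed height fails under every ordering.

\subsection{Related Work}

The model is that of Lu et al.~\cite{LCLG}. \'Uradn\'ik, Wang and Gao~\cite{UWG} proved that optimizing the learning rate over orderings of a directed network is NP-hard. Random orderings are studied in~\cite{BAST,ASS,GXG}. Like much of this work, we use a small fraction of agents who act on their signals alone, the guinea pigs of~\cite{Sgroi}.

Cover~\cite{Cover} showed that a time-varying machine with four states can learn from bounded signals. It waits for longer and longer runs of signals that favor one state. Drakopoulos, Ozdaglar and Tsitsiklis~\cite{DOT} adapted this test to agents who follow prescribed rules, and proved the impossibility result quoted above. We take the idea of waiting for a run from Cover. Our task is to make Bayesian agents carry it out.

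Acemoglu et al.~\cite{ADLO} study the stronger requirement that the accuracy of the $n$th agent tend to one, with no exceptional agents. Sugano~\cite{Sugano} and Chen~\cite{Chen} recently constructed deterministic networks that meet it with bounded signals. In Chen's network each agent observes a bounded number of others, which refutes a claim of~\cite{ADLO}. Chen also improves an estimate by correcting it whenever a designated pair of agents disagrees, and our Lemma~\ref{lem:collect} has a step of the same kind. These networks have unbounded memory. Indeed, the stronger requirement cannot be met with bounded memory (Proposition~\ref{prop:limits}), so the network-wide criterion is essential to our result.

\section{Models and Problem Definition}\label{sec:model}

Let $G$ be an undirected graph and let $\sigma$ be an ordering of its vertices, which we call agents. The state $\theta\in\{0,1\}$ is uniform. Given $\theta$, the private signals are independent bits, each equal to $\theta$ with probability $q\in(1/2,1)$. Every agent knows $G$, $\sigma$ and $q$. It observes its signal and the actions of its earlier neighbors, and plays the more likely state. As in~\cite{GXG}, it follows its signal in a tie. We call this the \emph{standard model}, and use it everywhere except in Theorem~\ref{thm:general}. We use the same letter for an agent and its action.

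The learning rate of $v$ is $\ell(v)=\Pb(v=\theta)$, so the expected number of mistakes is $\sum_v(1-\ell(v))$. A family of graphs achieves \emph{asymptotic truth learning} if its members $G$ have orderings with $o(|V(G)|)$ expected mistakes.

A \emph{path decomposition} of $G$ is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty interval. The \emph{pathwidth} is the least possible maximum bag size, minus one. A graph that has an ordering of memory $M$ has pathwidth at most $M$ and degree at most $2M$.

Write $\Pb_b$ for probability given $\theta=b$. Independence always means independence given $\theta$. The \emph{evidence for $b$} of an event $E$ is
\[
\Lambda_b(E)=\log\frac{\Pb_b(E)}{\Pb_{1-b}(E)}.
\]
Evidence adds over independent events. A private signal carries evidence $B=\log\frac{q}{1-q}$. The \emph{strengths} of an action $y$ are the two numbers $\Lambda_b(y=b)$. In the standard model, flipping all signals flips all actions, so both strengths equal $\log\frac{\ell(y)}{1-\ell(y)}$.

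\begin{lemma}\label{lem:basic}
The following hold in the standard model.
\begin{enumerate}
\item[(i)] An agent plays $b$ if the actions it observes have evidence more than $B$ for $b$. If there is no such $b$, it plays its signal.
\item[(ii)] An agent is at least as accurate as any rule that uses the same information. In particular, it is at least as accurate as any agent it observes.
\item[(iii)] If $y$ and $y'$ have strength at least $s>0$, then $\Lambda_b(y=y'=b)\geq s$. The inequality is strict if $\Pb(y\neq y')>0$.
\item[(iv)] An agent who observes two independent actions of strength at least $s\geq B$ has strength at least $s+B/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) express Bayesian optimality; see also~\cite[Proposition~1]{LCLG}. For (iii), consider the probabilities that both actions are right and that both are wrong. Their difference is $\ell(y)+\ell(y')-1\geq(e^s-1)/(e^s+1)$, and their sum is $1-\Pb(y\neq y')$.

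For (iv), use the majority of the two actions and the signal, as in~\cite{LCLG}. Its accuracy increases with that of its inputs, so assume that both actions are right with odds $o=e^s$. Put $r=e^B$. The majority is right with odds
\[
o\cdot\frac{o(1+r)+2r}{1+r+2o}\geq o\sqrt r,
\]
because $o(1+r)+2r-\sqrt r\,(1+r+2o)=(o-\sqrt r)(\sqrt r-1)^2\geq0$.
\end{proof}

\section{Challenges of Learning with Constant Width}\label{sec:challenges}

Two difficulties stand in the way of learning on a narrow graph.
\begin{itemize}
\item \textbf{Independent estimates take up width.} Lemma~\ref{lem:basic}(iv) improves an estimate by combining two independent copies. The first copy must be stored while the second is produced, so each level of this recursion needs more width.
\item \textbf{Visible evidence stops growing.} We could instead add signals to a single running record. But an agent who sees strong evidence in the record ignores any weak new input.
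\end{itemize}

The next proposition records two limits on what can be achieved. Both follow from standard arguments; compare~\cite{DOT} for (a) and~\cite{PRSS} for (b).

\begin{proposition}\label{prop:limits}
(a) If an infinite ordering $v_1,v_2,\dots$ has bounded memory, then $\ell(v_n)$ does not tend to $1$.
(b) Every ordering of every graph with $n$ vertices has $\Omega_q(\log n)$ expected mistakes.
\end{proposition}

\subsection{Graphs of maximum degree three}

When agents observe at most two neighbors, the two difficulties cannot be overcome.

\begin{theorem}\label{thm:cubic}
(a) Suppose that $G$ has pathwidth less than $w$ and that every agent has at most two earlier neighbors. Then every agent errs with probability at least
\[
(1-q)^{(5w)^{w(4w+3)}}.
\]
(b) A family of connected graphs of maximum degree at most three achieves asymptotic truth learning if and only if the pathwidth of its members tends to infinity with their size.
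\end{theorem}

The proofs for this section are in Appendix~\ref{app:challenges}.

\section{Enabling Truth Learning with Constant Width}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $N\geq2$ the $441\times N$ grid has an ordering of memory $1764$ with the following property. For every $q\in(1/2,1)$, the expected number of mistakes is $O_q(\log^C N)$. All these orderings are restrictions of one ordering of the one-way infinite strip.
\end{theorem}

The heart of the proof is a pair of actions $u,x$ that rarely disagree. We update the pair $k$ times, and arrange that a disagreement typically survives an update only if a fresh input agrees with $u$. A disagreement that survives all updates then carries evidence proportional to $k$.

An agent who saw both $u$ and $x$ would soon follow $u$ regardless of the fresh input. We therefore update the two actions by separate agents. The agent who updates $u$ sees a copy of $x$ that is occasionally overridden by an independent \emph{alarm}. Alarms are rare, but much more common than the disagreement that we are protecting. When this agent sees a disagreement, it attributes it to an alarm and lets the fresh input decide.

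\subsection{Programs and kits}

We describe narrow networks by \emph{programs}. A program acts on an ordered list of \emph{tracks}, initially empty. Each track holds an agent. There are three operations.
\begin{itemize}
\item \emph{Start:} insert a track anywhere, holding a new agent who observes nobody.
\item \emph{Split:} replace a track by two adjacent tracks that hold the same agent.
\item \emph{Merge:} replace one, two or three consecutive tracks by a single track. It holds a new agent who observes the agents on the replaced tracks.
\end{itemize}
Agents act in the order of their creation. The \emph{size} of a program is its number of operations, and its \emph{width} is the maximum length of the list. Its \emph{outputs} are the agents on the final list. We can run one program at any position in the list of another. This gives a \emph{fresh copy} of its outputs, independent of everything created earlier.

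A \emph{kit at scale $U\geq B$} consists of programs $Z_2,\dots,Z_{100}$, where $Z_j$ has a single output with strengths in $[jU,(j+1)U]$. The width and size of a kit are the maxima over its programs.

\begin{lemma}\label{lem:base}
There is a kit at scale $B$ whose networks are binary trees of height at most $198$, ordered from the leaves to the root. Its width is at most $199$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iv), the root of the complete binary tree of height $198$ has strength at least $100B$. Grow this tree from its root by adding one leaf at a time. The root starts with strength $B$. We claim that each new leaf changes this strength by at most $B$.

Fix a decision rule for an agent in a tree, and let $s$ be the strength of one of its inputs. The odds that the rule is right have the form $(a_1e^s+a_2)/(a_3e^s+a_4)$, where the $a_i\geq0$ do not depend on $s$. The logarithm of this expression is $1$-Lipschitz in $s$. So is its maximum over all rules, which is the strength of the agent. Adding a leaf changes the strength of one input from $0$ to $B$, and the claim follows along the path to the root.

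Let $Z_j$ be the first tree whose root has strength at least $jB$. A binary tree of height $h$ is produced in width $h+1$ by running its subtrees one after the other and merging.
\end{proof}

\subsection{Obtaining a high quality signal}\label{sec:signal}

Fix a kit at scale $U$, of width $W$ and size $S$. Let $H$ be the least number such that
\[
1/H\leq1-e^{-U/2}
\qquad\text{and}\qquad
1/H\leq\Pb_\theta(Z_j=b)\quad\text{for all }j,\theta,b.
\]
Then $H\geq2$ and $H\geq e^{100U}$. We use two observations repeatedly.
\begin{itemize}
\item[(P)] If $\Pb_\theta(E\triangle E')\leq\Pb_\theta(E)/H$ for both values of $\theta$, then $|\Lambda_b(E')-\Lambda_b(E)|\leq U$. This holds because $1\pm1/H$ lies in $[e^{-U/2},e^{U/2}]$.
\item[(V)] Suppose that $\Lambda_b(y=y'=b)\geq a$ and $|\Lambda_b(y=b\neq y')|\leq\lambda$ for both $b$. Let $z$ be independent of $(y,y')$, with strengths strictly between $\lambda+U$ and $a-U$. Then an agent who observes $y,y',z$ plays their majority. This follows from Lemma~\ref{lem:basic}(i).
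\end{itemize}

We first build the alarms. An alarm is a pair of actions $(c,d)$, and it \emph{rings for $b$} when $c=b\neq d$. We need to make ringing as rare as we like while its evidence stays in a fixed range.

\begin{lemma}[Alarms]\label{lem:alarm}
For $0<\delta\leq H^{-3}$ there is a program of width at most $W+3$ and size $O(S\log(1/\delta))$ whose outputs $(c,d)$ satisfy, for all $b$ and $\theta$,
\begin{gather*}
\Lambda_b(c=d=b)\in[58U,85U],\qquad \Lambda_b(c=b\neq d)\in[103U,109U],\\
\Pb_\theta(c\neq d)\leq\delta,\qquad \Pb_\theta(c=b\neq d)\geq\delta H^{-7}.
\end{gather*}
\end{lemma}

\begin{proof}
Start with $(c,d)=(c_0,d_0)$, where $c_0$ and $d_0$ are fresh copies of $Z_{60}$ and $Z_{65}$. Write $\lambda_b=\Lambda_b(c=b\neq d)$ for the current pair. Initially $\lambda_b\in[-6U,-4U]$. One \emph{round} uses fresh copies $z,z'$ of $Z_{10}$ and consists of the operations
\[
(c,d)\to(z,c,d,d)\to(c',d)\to(c',c',d,z')\to(c',d').
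\]
Thus $c'$ observes $z,c,d$, and $d'$ observes $c',d,z'$.

Suppose that both new agents play the majority of the actions they observe. Then an agreement is permanent, and $c'=b\neq d'$ holds exactly when $c=b\neq d$, $z=b$ and $z'=1-b$. So the round multiplies $\Pb_\theta(c=b\neq d)$ by
\[
\rho_\theta=\Pb_\theta(z=0)\,\Pb_\theta(z=1)\in[H^{-2},1/4].
\]
Let $\Pi_\theta$ be the product of these factors over the completed rounds. We have:
\begin{itemize}
\item[(A)] $e^{-U}\leq\Pi_1/\Pi_0\leq e^U$. In fact $\rho_0=\rho_1$ by symmetry.
\item[(B)] At all times $\Lambda_b(c=d=b)\geq59U$, by Lemma~\ref{lem:basic}(ii) and (iii).
\end{itemize}
By (A), $\lambda_b\in[-7U,-3U]$ between rounds and $\lambda_b\in[3U,8U]$ in the middle of a round. Hence (V) shows by induction that all these agents do play the majority.

Let $y$ be the value on which the pair would eventually agree if the rounds went on forever. Its strengths are at least $59U$ by (B). We also claim:
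\begin{itemize}
\item[(C)] The strengths of $y$ are at most $84U$.
\end{itemize}
Let $p$ and $s\leq11U$ be the accuracy and strength of $z$, and let $\lambda$ be the initial value of $\lambda_b$. If only $c$ is right, a round produces a right agreement with probability $p^2$ and a wrong one with probability $1-p$. If only $d$ is right, these probabilities are $p$ and $(1-p)^2$. In both cases the disagreement persists with probability $p(1-p)$. Given $c_0\neq d_0$, the odds that $y$ is right are therefore
\[
\frac{e^\lambda p^2+p}{(1-p)^2+e^\lambda(1-p)}\leq\max\{e^{\lambda+2s},e^{s-\lambda}\}\leq e^{18U}.
\]
Given $c_0\neq d_0$, the action $d_0$ is right with probability at least $1/2$. If $c_0=d_0$, then $y=d_0$. With $\gamma=e^{18U}/(1+e^{18U})$, it follows that
\[
\ell(y)\leq2\gamma\,\ell(d_0),\qquad 1-\ell(y)\geq2(1-\gamma)(1-\ell(d_0)).
\]
So the strength of $y$ is at most $66U+18U$, which proves (C).

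Now stop after the first round at which $\max_\theta\Pi_\theta\leq\delta$. This takes $O(\log(1/\delta))$ rounds, and (A) gives $\min_\theta\Pi_\theta\geq\delta H^{-3}$. Then, twice in succession, replace $c$ by an agent who observes $c$, $d$ and a fresh copy of $Z_{55}$.

As long as the agents play the majority, the events $\{c=d=b\}$ and $\{y=b\}$ can differ only if the pair disagreed when we stopped. That has probability at most $H^{-3}$, whereas $\Pb_\theta(y=b)\geq\Pb_\theta(c_0=d_0=b)\geq H^{-2}$. By (P), the evidence of an agreement stays in $[58U,85U]$. So (V) applies to the first replacement, which moves $\lambda_b$ into $[48U,53U]$. It then applies to the second, which moves $\lambda_b$ into $[103U,109U]$. At the end $\Pb_\theta(c\neq d)\leq\Pi_\theta\leq\delta$ and
\[
\Pb_\theta(c=b\neq d)=\Pb_\theta(c_0=b\neq d_0)\,\Pi_\theta\,\Pb_\theta(Z_{55}=b)^2\geq\delta H^{-7}.\qedhere
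\]
\end{proof}

The next lemma is the main step. Its width does not depend on $k$. Put
\[
\zeta_b=\Lambda_b(Z_{55}=b),\qquad \zeta=\min_b\zeta_b,\qquad p_*=\min_b\Pb_b(Z_{55}=b).
\]

\begin{lemma}[Hidden evidence]\label{lem:hidden}
For every $k\geq1$ there is a program of width at most $W+6$ and size $O(Sk\log(kH))$ whose outputs $(u,x)$ satisfy, for both $b$,
\begin{gather*}
\Lambda_b(u=x=b)\in[94U,97U],\qquad \Lambda_b(u=b\neq x)\in[k\zeta_b+5U,\,k\zeta_b+16U],\\
\Pb_b(u=b\neq x)\geq\frac{p_*^k}{2kH^{21}}.
\end{gather*}
\end{lemma}

\begin{proof}
Consider first an agent $g$ who observes an alarm and an independent action $x$ with strengths in $[94U,97U]$. Since $94-85>1$ and $103-97>1$, this agent copies $x$ if the alarm is silent, and plays $b$ if the alarm rings for $b$. Consequently
\begin{equation}\label{eq:override}
\{g=b\neq x\}=\{x=1-b\}\cap\{\text{the alarm rings for }b\},
\qquad \Lambda_b(g=b\neq x)\in[6U,15U].
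\end{equation}

\medskip\noindent\textbf{The network.}
Set $\delta=1/(2kH^3)$ and $\delta_0=\delta H^{-9}$. Alarm $0$ has parameter $\delta_0$, and alarms $1,\dots,k$ have parameter $\delta$. Let $x_0$ be a fresh copy of $Z_{95}$, and let $u_0$ observe $x_0$ and alarm $0$. For $i=1,\dots,k$, take a fresh copy $z_i$ of $Z_{55}$ and create three agents:
\begin{itemize}
\item $g_i$ observes $x_{i-1}$ and alarm $i$;
\item $u_i$ observes $u_{i-1}$, $g_i$ and $z_i$;
\item $x_i$ observes $x_{i-1}$, $g_i$ and $z_i$.
\end{itemize}
The outputs are $(u_k,x_k)$. On the tracks we begin with $(x_0)\to(c,d,x_0,x_0)\to(u_0,x_0)$, and each step is
\[
(u,x)\to(u,c,d,x,x)\to(u,g,x)\to(u,g,z,z,g,x)\to(u',x').
\]
This gives the stated width and size.

\medskip\noindent\textbf{The behavior of the agents.}
Equation~\eqref{eq:override} applies to $u_0$. We show by induction that it applies to $g_i$, and that $u_i$ and $x_i$ each play the majority of the three actions they observe. Assume this for the earlier steps.

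If no alarm rings, then $u_{i-1}=x_{i-1}=x_0$. The probability that some alarm rings is at most $(k+1)\delta\leq H^{-3}\leq\Pb_\theta(x_0=b)/H$. By (P), the strengths of $x_{i-1}$ lie in $[94U,97U]$, so~\eqref{eq:override} applies to $g_i$. In particular $g_i=x_0$ if no alarm rings. Another use of (P) shows that both events $\{x_{i-1}=g_i=b\}$ and $\{u_{i-1}=g_i=b\}$ have evidence at least $94U$ for $b$.

By~\eqref{eq:override}, the event $\{g_i=b\neq x_{i-1}\}$ has evidence in $[6U,15U]$ for $b$. It contains the event that $x_0=1-b$, that alarms $1,\dots,i-1$ are silent, and that alarm $i$ rings for $b$. Each value of $x_0$ has probability at least $1/H$. More generally,
\begin{equation}\label{eq:xmass}
\Pb_\theta(x_{i-1}=1-b)\geq H^{-1}(1-k\delta)\geq\frac1{2H}.
\end{equation}
The alarms of Lemma~\ref{lem:alarm} in fact ring for $b$ with probability at least $2\delta H^{-7}$. Indeed, in each state one of the two factors of $\Pb_\theta(c_0=b)\Pb_\theta(d_0=1-b)$ is at least $1/2$, and $\rho_\theta\geq1/(2H)$; the computation there thus gives at least $\delta H^{-5}/4$. This is at least $2\delta H^{-7}$, because $H\geq\max\{2/U,e^{100U}\}>3$. Together with~\eqref{eq:xmass}, we obtain
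\[
\Pb_\theta(g_i=b\neq x_{i-1})\geq\delta H^{-8}=H\delta_0.
\]
If alarm $0$ is silent, then $u_{i-1}=x_{i-1}$. So the event $\{g_i=b\neq u_{i-1}\}$ differs from $\{g_i=b\neq x_{i-1}\}$ with probability at most $\delta_0$. By (P), its evidence for $b$ lies in $[5U,16U]$. Now (V) applies to both $u_i$ and $x_i$, which completes the induction.

If no alarm rings then $u_k=x_k=x_0$, so (P) also gives the claimed evidence of $\{u_k=x_k=b\}$.

\medskip\noindent\textbf{The evidence in a disagreement.}
Let $F_i=\{u_i=b\neq x_i\}$. If $g_i=z_i$, then $u_i=x_i$. Otherwise $(u_i,x_i)=(u_{i-1},x_{i-1})$. Hence $F_i=F_{i-1}\cap\{g_i\neq z_i\}$. On $F_{i-1}$ we have $g_i=1-b$ unless alarm $i$ rings. That alarm and $z_i$ are independent of $F_{i-1}$, so
\[
\bigl|\Pb_\theta(F_i\mid F_{i-1})-\Pb_\theta(Z_{55}=b)\bigr|\leq\delta\leq\frac{\Pb_\theta(Z_{55}=b)}{kH}.
\]
Multiplying over $i$ gives
\[
e^{-U/2}\leq1-\frac1H\leq\frac{\Pb_\theta(F_k)}{\Pb_\theta(F_0)\,\Pb_\theta(Z_{55}=b)^k}\leq e^{1/H}\leq e^{U/2}.
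\]
By~\eqref{eq:override}, $\Lambda_b(F_0)\in[6U,15U]$ and $\Pb_b(F_0)\geq\delta_0H^{-8}$. The two remaining claims follow, using $1-1/H\geq1/H$.
\end{proof}

We now turn rare strong evidence into one accurate action.

\begin{lemma}[Collecting the evidence]\label{lem:collect}
For every $k\geq2$ there is a program of width at most $W+7$ and size at most $S(kH)^{O(1)}p_*^{-k}$ whose output errs with probability at most $3e^{-k\zeta}$. In the standard model its strength lies in $[k\zeta-2,\,k\zeta+17U]$.
\end{lemma}

\begin{proof}
Let $f=p_*^k/(2kH^{21})$ and $T=\lceil2k\zeta/f\rceil$. Start with a copy $A$ of $Z_2$. Then, $T$ times, replace $A$ by an agent who observes $A$ and a fresh pair $(u,x)$ from Lemma~\ref{lem:hidden}. The bounds on width and size follow, since $\zeta\leq\log H$.

Let $\eps$ be the current error probability, and choose $b$ with $\Pb(\theta=b,A\neq b)\geq\eps/2$. The next agent could play $b$ on the event $F=\{u=b\neq x\}$ and copy $A$ otherwise. This would lower the error by at least $\Pb_b(F)(\eps/2-e^{-k\zeta})$. The error never increases, and while $\eps-2e^{-k\zeta}$ is positive each step multiplies it by at most $1-f/2$. So the final error is at most $2e^{-k\zeta}+e^{-fT/2}\leq3e^{-k\zeta}$.

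In the standard model the output is right with probability at least $1/2$, so its strength is at least $k\zeta-\log6\geq k\zeta-2$. For the upper bound, put $s=k\zeta+17U$. The pair and a private signal together never carry evidence more than $s$. An agent who saw them along with an independent bit of strength exactly $s$ could do no better than copy that bit. An action $A$ of strength at most $s$ can be simulated from such a bit by adding noise. By induction, the strength of $A$ never exceeds $s$.
\end{proof}

Lemmas~\ref{lem:base} and~\ref{lem:collect} already give arbitrarily accurate agents in width $206$. The factor $p_*^{-k}$ makes these programs long. We remove it by building better kits.

\begin{proposition}\label{prop:fast}
There is an absolute constant $C_0$ such that, for every $q$ and every $m\geq m_0(q)$, some program of width at most $220$ and size at most $m^{C_0}$ has an output that errs with probability at most $e^{-2m}$.
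\end{proposition}

\begin{proof}
A kit at scale $U$ gives a kit at any scale $U'\geq73U+2$. To obtain the new $Z_j$, apply Lemma~\ref{lem:collect} with $k=\lceil(jU'+2)/\zeta\rceil$. Since $55U\leq\zeta\leq56U$, we have $2\leq k\leq2U'/U$, and the strength lies between $jU'$ and $jU'+2+73U\leq(j+1)U'$.

Start from Lemma~\ref{lem:base} and rescale three times, through the scales
\[
B,\qquad73B+2,\qquad\log m,\qquad m.
\]
This is allowed when $m$ is large. The final width is at most $199+3\cdot7=220$. After the first rescaling the size depends only on $q$. In the second, $H$ depends only on $q$, $k\leq\log m$, and $p_*^{-k}\leq2^k\leq m$. In the third, $H\leq m^{102}$, $k\leq m$, and $p_*^{-k}\leq(1+1/m)^m\leq e$. So the final size is $m^{O(1)}$, with an absolute exponent, once $m$ is large in terms of $q$. Take $Z_2$ from the final kit.
\end{proof}

\subsection{Grid graph of constant height}

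\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define one infinite program, draw it in the strip, and order the cells.

\medskip\noindent\textbf{One program for all $q$.}
The program in Proposition~\ref{prop:fast} is determined by its initial trees, which come from a fixed finite set, and by a bounded number of integers. These are $k$, $T$ and the numbers of rounds in the two kinds of alarms, for each $j$ and each rescaling. Each integer that affects the program is at most its size. Let $\mathcal P_m$ be the set of all programs of this form, with arbitrary parameter values, that have size at most $m^{C_0}$. Then $\mathcal P_m$ does not depend on $q$, it has $m^{O(1)}$ members, and each has width at most $220$.

Start one track, the \emph{backbone}. In stage $m=2,3,\dots$, run each member of $\mathcal P_m$ next to the backbone and merge its output with the backbone. The width is at most $221$, and stage $m$ has $m^{O(1)}$ operations.

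\medskip\noindent\textbf{Drawing the program.}
Draw the tracks as disjoint directed paths running from left to right in a grid with $221$ rows, in the order of the list. In one column, a track can move vertically across free rows. So within $221$ columns the tracks can reach any placement that preserves their order: first move those that go up, starting from the top, and then those that go down, starting from the bottom. After this preparation, an operation takes one more column. A start opens a path in a free row. A split sends a branch into an adjacent free row. A merge joins tracks in consecutive rows at one cell, entering it from the left and, as needed, from above and below.

Now double all coordinates, subdividing every drawn edge. The drawing becomes an \emph{induced} subgraph of a strip with $441$ rows. After stage $m$, insert $2^m$ \emph{idle} columns that contain only the backbone, running along the top row.

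Order the cells in batches. Batch $j$ consists of the drawn cells of column $j$, in an order consistent with the edge directions, followed by the other cells of column $j-1$, from top to bottom. Each drawn cell then observes exactly its in-neighbors in the drawing. Adjacent cells lie within three consecutive batches, and these batches meet at most four columns. So the memory is at most $4\cdot441=1764$.

\medskip\noindent\textbf{Counting the mistakes.}
Fix $q$ and $m\geq m_0(q)$, and consider the member of $\mathcal P_m$ given by Proposition~\ref{prop:fast}. Its drawing receives no input from outside. It differs from the program only by relay agents, each of whom observes a single action. A relay copies an action of strength greater than $B$. Actions of strength $B$ occur only inside the initial trees, where no track is split. There a relay plays its own signal, which is again an independent bit of strength $B$. So the relays do not change the accuracy of the output.

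By Lemma~\ref{lem:basic}(ii), the backbone errs with probability at most $e^{-2m}$ after stage $m$. The same holds for every cell in the following idle columns, because each cell below the top row observes the cell above it. Stage $m$ and its idle columns thus contribute at most $m^{O(1)}+441\cdot2^me^{-2m}$ expected mistakes. The stages before $m_0(q)$ contribute $O_q(1)$.

These bounds remain valid when the ordering is restricted to the first $N$ columns, since no drawn cell depends on a later column. Those columns meet $O(\log N)$ stages, and summing over them proves the theorem.
\end{proof}

\subsection{General bounded signals}

Now let the prior be arbitrary in $(0,1)$. Let the signals be independent and identically distributed given $\theta$, with likelihood ratios bounded away from zero and infinity. Fix a tie-breaking rule that depends only on the agent's own signal.

\begin{theorem}\label{thm:general}
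Suppose that an agent who observes nobody strictly prefers each action with positive probability. Then there is an infinite network $v_1,v_2,\dots$ of bounded memory such that
\[
\frac1n\sum_{i=1}^n\ell(v_i)\to1.
\]
\end{theorem}

The hypothesis is the one identified by Sugano~\cite{Sugano} for networks of unrestricted memory. If it fails, one action is optimal for the first agent at almost every signal, and all agents can optimally take that action. In Theorem~\ref{thm:general} the network and its memory may depend on the prior, the signals and the tie-breaking rule. The proof is in Appendix~\ref{app:general}.

\section{Conclusions}

Bounded signals, selfish agents and finite memory together do not prevent a network from learning the truth. Pathwidth decides the question for connected graphs of maximum degree three, but bounded pathwidth stops being an obstruction at degree four. We do not have a characterization for larger degrees, and any such characterization must account for evidence that is stored in the joint behavior of several agents. It also remains open to find the least height of a grid that learns, and to decide whether $O(\log n)$ mistakes can be achieved with bounded memory.

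\appendix
\section{Proofs in Section~\ref{sec:challenges}}\label{app:challenges}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Suppose that the memory is $M$ and that $\ell(v_n)\to1$. For large $n$, agent $v_n$ observes between $1$ and $M$ recent agents. The probability that they all play $1$ tends to $1$ under $\Pb_1$ and to $0$ under $\Pb_0$, so $v_n$ plays $1$ in that case. Hence, once $M$ consecutive late agents play $1$, all later agents do. This event depends on finitely many signals and has positive probability under $\Pb_1$. It therefore has positive probability under $\Pb_0$, a contradiction.

(b) Let $\mu$ be the expected number of mistakes. Call an agent responsive if the actions it observes have evidence in $[-B,B]$. A responsive agent errs with conditional probability at least $1/(1+e^{2B})$. So the expected number $R$ of responsive agents, which is the same in both states, is at most $(1+e^{2B})\mu$. Responsive agents play their signals, and the other actions are determined by the history. By the chain rule, the Kullback--Leibler divergence between the laws of the action sequence under $\Pb_1$ and $\Pb_0$ is $(2q-1)BR$.

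Some agent has error $\eps\leq\min\{\mu/n,1-q\}$. Its action alone has divergence
\[
(1-2\eps)\log\frac{1-\eps}{\eps}\geq(2q-1)\log\frac n{2\mu}.
\]
Thus $\log(n/(2\mu))\leq B(1+e^{2B})\mu$, which gives $\mu=\Omega_q(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}(a)]
Every agent has strength at least $B$. By symmetry and Lemma~\ref{lem:basic}(i) and (iii), an agent who observes at most two actions is of one of three types. It always plays its signal, or it always copies one particular neighbor, or it plays the majority of its two neighbors and its signal. Call agents of the first type \emph{sources}. Form a digraph with an arc into each other agent from the one or two neighbors that it uses.

Define $h(v)\geq1$ by $1-\ell(v)=(1-q)^{h(v)}$. Sources have $h=1$. Along an arc $a\to v$, the agent $v$ is wrong whenever $a$ and the signal of $v$ are both wrong. Together with Lemma~\ref{lem:basic}(ii), this gives
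\begin{equation}\label{eq:step}
h(a)\leq h(v)\leq h(a)+1.
\end{equation}
A correct agent who is not a source has a correct in-neighbor. So if a set $X$ meets every directed path from a source to $v$, then $v$ is wrong whenever all of $X$ is wrong. All actions are increasing functions of the signals. Harris's inequality~\cite{Harris} says that decreasing events in a product space are positively correlated. Applying it under $\Pb_1$ gives
\begin{equation}\label{eq:cut}
h(v)\leq\sum_{x\in X}h(x).
\end{equation}

Fix a path decomposition with bags of size at most $w$. For a connected vertex set $Q$, let $I(Q)$ be the interval of bags that meet $Q$. We need the following observation.
\begin{itemize}
\item[($*$)] If $2w+1$ disjoint connected sets all meet the bags of an interval $I$, then one of them, $Q$, has $I(Q)\subseteq I$.
\end{itemize}
Indeed, any such set whose interval leaves $I$ contains a vertex of one of the two end bags of $I$.

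Put $D=5w$. Let $Q(v)$ consist of $v$ and its ancestors $a$ in the digraph with $h(a)\geq h(v)/D$. This set is connected by~\eqref{eq:step}. We claim that if $h(v)\geq D^{4w+3}$, then there is an agent $v'$ with
\begin{equation}\label{eq:nest}
I(Q(v'))\subseteq I(Q(v)),\qquad h(v)D^{-(4w+3)}\leq h(v')<h(v)/D.
\end{equation}

Let $\tau=h(v)/D$, and consider the digraph induced on the agents with $h<\tau+1$. By~\eqref{eq:step}, every path from a source to $v$ reaches $Q(v)$ inside this digraph. If at most $2w$ of its vertices met all its paths from the sources to $Q(v)$, then~\eqref{eq:cut} would give $h(v)\leq2w(\tau+1)<D\tau$, which is false. By Menger's theorem, there are $2w+1$ disjoint directed paths from the sources to $Q(v)$. By ($*$), one of them, $P$, has $I(P)\subseteq I(Q(v))$.

For $1\leq i\leq2w+1$, let $v_i$ be the first vertex of $P$ with $h(v_i)\geq\tau D^{-2i}$. This threshold is at least $1$, so~\eqref{eq:step} shows that the values of $h$ on $Q(v_i)$ lie in $[\tau D^{-2i-1},2\tau D^{-2i}]$. These ranges are disjoint. Thus the sets $Q(v_i)$ are disjoint, and each meets $P$. A second use of ($*$) gives a vertex $v'=v_i$ that satisfies~\eqref{eq:nest}.

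If some agent had $h(v)\geq D^{w(4w+3)}$, we could apply~\eqref{eq:nest} $w$ times. This would give $w+1$ disjoint connected sets with nested intervals. A bag in the smallest interval would meet them all, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}(b)]
Suppose first that $G$ has pathwidth less than $w$, and let $\eps$ be the bound in part (a). An agent with three earlier neighbors is observed by nobody. Deleting these agents shows that all others err with probability at least $\eps$. For a deleted agent, consider the event that its signal and its three neighbors all equal $1$. By Harris's inequality, it has probability at least $\eps^4$ in each state. So this agent errs with probability at least $\eps^4/2$. A family with arbitrarily large members of bounded pathwidth therefore does not learn.

For the converse we use a theorem of Hickingbotham~\cite{Hick}. For all $\Delta$ and $t$, every graph of maximum degree at most $\Delta$ and sufficiently large pathwidth has an induced subgraph that is either a subdivision of the complete binary tree of height $t$ or the line graph of such a subdivision. Take such a subgraph $F$ with $t=2r$, where $r\geq2$.

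The subtrees rooted at the $2^r$ branch vertices of depth $r$ define disjoint parts $F_1,\dots,F_{2^r}$ of $F$. In the line graph case, we include in each part the edge just above its root. The remainder $F_0$ is connected and is adjacent to the top agent of every $F_i$. Let $R_i$ be the set of vertices outside the component of $G-F_i$ that contains $F_0$. The sets $R_i$ are disjoint: if a shortest path from a vertex to $F$ ends in $F_j$, then that vertex lies in no $R_i$ with $i\neq j$. Choose $i$ with $|R_i|\leq2^{-r}|V(G)|$.

Let $F_i$ act first, from the bottom up. At every branching above the lowest level, some agent observes independent actions from the two subtrees. In a tree this is the branch vertex, and in a line graph it is the later of the two edges just below the branch vertex. By Lemma~\ref{lem:basic}(ii) and (iv), the top agent of $F_i$ has strength at least $rB/2$.

As in~\cite{LCLG}, we continue with a traversal of the component containing $F_0$, starting at a neighbor of the top agent. The remaining vertices come last. The expected fraction of mistakes is at most $2^{-r}+e^{-rB/2}$, and we can let $r$ tend to infinity with the pathwidth.
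\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $B$ now bound the absolute value of the posterior log odds of an isolated agent. The first sentence of Lemma~\ref{lem:basic}(i) and all of Lemma~\ref{lem:basic}(ii) remain true. We allow the programs in a kit to merge any number of tracks. Apart from the last sentence of Lemma~\ref{lem:collect}, which we do not need, Section~\ref{sec:signal} then holds for large $U$ once we have statements (A), (B) and (C) in the proof of Lemma~\ref{lem:alarm}. We supply a kit and prove these three statements.

\medskip\noindent\textbf{A kit.}
The action of an isolated agent is informative and takes both values with positive probability in both states. Let $Y_m$ observe $m$ isolated agents. It plays $1$ if the sum of their log-likelihood ratios exceeds $B$, and $0$ if the sum is below $-B$. By Cram\'er's theorem, both errors $\alpha_m=\Pb_0(Y_m=1)$ and $\beta_m=\Pb_1(Y_m=0)$ equal $e^{-(\kappa+o(1))m}$, where $\kappa\in(0,\infty)$ is the Chernoff information of one isolated action. So both strengths of $Y_m$ are $(\kappa+o(1))m$, and a kit exists at every sufficiently large scale $U$.

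\medskip\noindent\textbf{Statement (A).}
For arbitrarily large $U$ we find programs $Z^+$ and $Z^-$ with strengths in $[10U,11U]$ such that $\rho_1\geq\rho_0$ for $Z^+$ and $\rho_1\leq\rho_0$ for $Z^-$. This is enough. The number $\log(\rho_1/\rho_0)$ is the difference of the two strengths, so it lies in $[-U,U]$. Using two copies of $Z^+$ in a round when $\Pi_1\leq\Pi_0$, and two copies of $Z^-$ otherwise, maintains (A). We count $Z^\pm$ as members of the kit when defining $W$, $S$ and $H$.

For an action whose errors $\alpha,\beta$ in states $0,1$ are below $1/2$, the difference $\rho_1-\rho_0$ has the sign of $\beta-\alpha$. If $\alpha_m=\beta_m$ for infinitely many $m$, take $Z^\pm=Y_m$ for a large such $m$, and choose $U$ accordingly.

Otherwise fix a large $m$ with $\alpha_m\neq\beta_m$. Let $s_0\neq s_1$ be the strengths of $Y_m$, and put $s=s_0+s_1$ and $\varphi=s_0/s$. We may assume that $s$ is large and that $0<|\varphi-1/2|<0.01$. Let $X_n$ observe $n$ fresh copies of $Y_m$, of which $J$ equal $1$. Their evidence for $1$ is $(J-n\varphi)s$.

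Suppose that $n$ is large and that the fractional part $\eta$ of $n\varphi$ lies in $[0.1,0.9]$. Put $j=\lceil n\varphi\rceil$. Since $0.1s>B$, we have $X_n=1$ exactly when $J\geq j$. As $\alpha_m$ and $\beta_m$ are small, successive terms in each binomial tail decrease by a factor of at least $2$. So the errors of $X_n$ in states $0$ and $1$ are within a factor $2$ of $\Pb_0(J=j)$ and $\Pb_1(J=j-1)$, respectively. Moreover,
\[
\frac{\Pb_1(J=j-1)}{\Pb_0(J=j)}
=\frac{j}{n-j+1}\cdot\frac{\beta_m}{1-\beta_m}\,e^{(1-\eta)s}
=\Theta\bigl(e^{(1-\eta-\varphi)s}\bigr),
\]
with absolute constants, because $\beta_m=(1-\alpha_m)e^{-\varphi s}$. Hence $X_n$ has $\rho_1>\rho_0$ when $\eta\in[0.1,0.3]$, and $\rho_1<\rho_0$ when $\eta\in[0.7,0.9]$.

Increasing $n$ by $2$ shifts $\eta$ modulo $1$ by a fixed nonzero amount of size less than $0.02$. So both ranges are visited with bounded gaps. By Cram\'er's theorem, both strengths of $X_n$ are $(\kappa'+o(1))n$ for some $\kappa'>0$. Thus $Z^+$ and $Z^-$ exist for every large $U$.

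\medskip\noindent\textbf{Statements (B) and (C).}
The event $\{c=d=b\}$ always contains $\{c_0=d_0=b\}$ and is contained in $\{c_0=b\}\cup\{d_0=b\}$. For large $U$, its evidence for $b$ is therefore at least
\[
\log\frac{1-2e^{-60U}}{2e^{-60U}}\geq59U.
\]
Also, $y=b$ whenever $d_0$ and the first input $z$ both equal $b$. Hence $\Pb_{1-b}(y=b)\geq e^{-66U}e^{-11U}/4\geq e^{-84U}$, which gives (C).

\medskip\noindent\textbf{The network.}
Fix a large suitable $U$. Lemma~\ref{lem:collect} now gives programs of bounded width with errors at most $3e^{-55kU}$, for $k=2,3,\dots$. Run them in succession, and merge each output with a backbone that starts as a copy of $Z_2$.

Regard each run of a kit program, and each operation outside such runs, as one step. After every step, put a new relay agent on every track. At these times, the agent on any track errs with probability at most $e^{-2U}$ by Lemma~\ref{lem:basic}(ii). For large $U$ both its strengths exceed $B$, so the relay copies it. Each step creates a bounded number of agents, and they observe only agents from that step or the previous one. Hence the memory is bounded.

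Finally, after the program with parameter $k$, extend the backbone by a path. Make this path at least $k$ times as long as the number of agents created outside such paths up to the end of the next program. The agents outside the paths then have density zero, and the errors along the paths tend to zero. This proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem{ADLO} D.~Acemoglu, M.~A. Dahleh, I.~Lobel and A.~Ozdaglar. Bayesian learning in social networks. \emph{Review of Economic Studies} 78, 2011.

\bibitem{ASS} I.~Arieli, F.~Sandomirskiy and R.~Smorodinsky. On social networks that support learning. arXiv:2011.05255, 2020.

\bibitem{BAST} G.~Bahar, I.~Arieli, R.~Smorodinsky and M.~Tennenholtz. Multi-issue social learning. \emph{Mathematical Social Sciences} 104, 2020.

\bibitem{Banerjee} A.~V. Banerjee. A simple model of herd behavior. \emph{Quarterly Journal of Economics} 107, 1992.

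\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer and I.~Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100, 1992.

\bibitem{Chen} X.~Chen. Comment on ``Bayesian Learning in Social Networks'': Social learning with bounded beliefs. arXiv:2612.33492, 2026.

\bibitem{Cover} T.~M. Cover. Hypothesis testing with finite statistics. \emph{Annals of Mathematical Statistics} 40, 1969.

\bibitem{DOT} K.~Drakopoulos, A.~Ozdaglar and J.~N. Tsitsiklis. On learning with finite memory. \emph{IEEE Transactions on Information Theory} 59, 2013. arXiv:1209.1122.

\bibitem{GXG} W.~Guo, E.~Xiong and J.~Gao. Robust sequential learning in random order networks. In \emph{AAMAS}, 2026. arXiv:2602.08953.

\bibitem{Harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 1960.

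\bibitem{Hick} R.~Hickingbotham. Induced subgraphs and path decompositions. \emph{Electronic Journal of Combinatorics} 30(2), 2023.

\bibitem{LCLG} K.~Lu, J.~Chong, M.~Lu and J.~Gao. Enabling asymptotic truth learning in a social network. arXiv:2410.04317, 2024.

\bibitem{PRSS} Y.~Peres, M.~Z. R\'acz, A.~Sly and I.~Stuhl. How fragile are information cascades? \emph{Annals of Applied Probability} 30, 2020.

\bibitem{Sgroi} D.~Sgroi. Optimizing information in the herd: Guinea pigs, profits, and welfare. \emph{Games and Economic Behavior} 39, 2002.

\bibitem{SS} L.~Smith and P.~S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica} 68, 2000.

\bibitem{Sugano} T.~Sugano. Social learning on deterministic networks. arXiv:2612.21919, 2026.

\bibitem{UWG} F.~\'Uradn\'ik, A.~Wang and J.~Gao. Maximizing truth learning in a social network is NP-hard. In \emph{AAMAS}, 2025. arXiv:2502.12704.

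\end{thebibliography}

\end{document}
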